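# Delay Optimal Scheduling with Lookahead over Long Relay Lines: A Closed-Form Delay-Power Tradeoff for Two-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one fading link, the least power needed for a given average delay can be computed from a small linear program. On a line of relays the corresponding program grows exponentially with the number of hops. We solve the problem in the limit of many hops, for schedulers that know the channel states in advance. The links are identical, independent and non-interfering, fade independently from slot to slot, and carry at most one packet per slot. Arrivals are i.i.d. with any distribution of finite variance. For two-state channels we obtain the entire delay-power curve in closed form. The curve does not depend on the burstiness of the traffic, and it is approached with a lookahead that does not grow with the number of hops. The converse uses a Markov chain on rectangular Young tableaux, and achievability follows from a self-duality of the scheduling problem. For any number of channel states, the same formula gives the tradeoff within a factor of 8 in delay and 4 in excess power. As a by-product, we prove the triangular Robinson–Schensted limit shape conjectured by Sjöstrand for uniform points in a diamond.

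## I. Introduction

Battery-powered sensors and relays save energy by holding packets until the channel improves, and each such wait adds to the latency. When a packet crosses many hops, these decisions are coupled. A relay that waits for a good slot also changes which slots are available downstream, and the packets of a stream compete for the same good slots.

Work on the delay-power tradeoff follows two lines. In the first, the scheduler is causal. Berry and Gallager [2] studied the regime of large delay, and later asymptotic results include [3], [4]. For fixed-rate transmission, Chen, Cao and Letaief [5] treated Bernoulli traffic on a two-state channel. Wang, Liu, Chen and Ephremides [1] allowed bursty traffic and multi-state channels. They reduced the problem to a Linear Program (LP) whose solution has thresholds in both the queue length and the channel state. These results concern a single queue.

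In the second line, the scheduler has advance knowledge, as in lazy scheduling [6] and the calculus of [7]. Such an optimum is a lower bound for every causal policy, and it is the relevant quantity when the link states are predictable.

For multi-hop networks there are algorithms for deadline constraints [8] and exact analyses of uncontrolled tandem queues [9], [10]. The case of one isolated packet is a solved model of first-passage percolation [11], [12]. We know of no closed form for the whole tradeoff curve of a packet stream on a multi-hop fading line.

In this paper, we connect $N$ copies of the link of [1] in series and let the scheduler see the channel in advance. Suppose that the traffic has rate $\lambda$, and that each link is good with probability $p$ and bad otherwise. A transmission costs $P_2$ in a good slot and $P_1>P_2$ in a bad one. Put $A=\lambda(1-p)$ and $B=p(1-\lambda)$. We prove that, as $N\to\infty$, the least power per hop at an average delay of $D>0$ per hop tends to

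$$
P_{\min}+(P_1-P_2)\Big(\sqrt{(1+\lambda D)\min\{A,B\}}-\sqrt{\lambda D\max\{A,B\}}\Big)_+^2 , \tag{1}
$$

where $P_{\min}$ is the power needed without a delay constraint. With more than two channel states, a sum of such terms gives the tradeoff up to absolute constant factors. The lower bounds also hold for causal schedulers. We do not determine the causal optimum, or the optimum at a fixed $N$.

There are two difficulties. The first is to bound all schedules at once, when the queues have no product form and decisions may depend on the future. We pass a rectangular Young tableau along the line and use it to define a potential that controls every schedule. The second is to attain the bound without an explicit description of the optimal schedule. We show that the dual variables of the scheduling LP obey the queueing equations with links and slots exchanged. Applying the converse to them proves achievability.

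Several ingredients come from elsewhere. We use Greene's theorem [13], and the duality is a relative of Frank's duality between chains and antichains [14]. The tableau update is the combinatorial $R$-matrix [15]. Its stationary behavior under random input was studied for box-ball systems in [16], and a connection between such systems and path families on a cylinder appears in [17]. The limit $\lambda\to0$ of (1), after division by $\lambda$, recovers the single-packet formula of [11]. Another limit gives the shape conjectured in [18].

Section II presents the model, and Section III reduces it to a stationary LP. Section IV proves (1). Section V treats multi-state channels and random permutations. Sections VI and VII give a numerical example and conclusions. We write $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$.

## II. System Model

Packets travel over links $1,\dots,N$. In slot $t\ge1$, a batch of $a[t]$ packets arrives at the transmitter of link 1. The batches are i.i.d. with mean $\lambda\in(0,1)$ and finite variance.

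The state $h(i,t)\in[W]$ of link $i$ in slot $t$ equals $w$ with probability $\eta_w>0$. The states are independent over links and slots, and independent of the arrivals. Sending one packet in state $w$ costs $P_w$, where $P_1>\dots>P_W\ge0$. The links do not interfere.

Let $s(i,t)\in\{0,1\}$ be the number of packets sent on link $i$, and put $s(0,t)=a[t]$. The buffers are unlimited and initially empty. The backlog in front of link $i$ satisfies

$$
q(i,t)=q(i,t-1)+s(i-1,t)-s(i,t)\ge0 . \tag{2}
$$

As in [1], a packet may leave a node in the slot in which it arrives. If forwarding takes one slot, shifting the clock of link $i$ by $i$ gives the same model with one more slot of delay per hop.

A scheduler may use the entire arrival and channel processes, together with independent randomness. Its delay per hop, by Little's law, and its power per hop are

$$
\limsup_{T\to\infty}\frac{1}{\lambda NT}\sum_{i\le N,\,t\le T}\mathbb E\,q(i,t)
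\quad\text{and}\quad
\limsup_{T\to\infty}\frac{1}{NT}\sum_{i\le N,\,t\le T}\mathbb E\big[P_{h(i,t)}s(i,t)\big].
$$

Let $\mathcal P_N(D)$ be the infimum of the power over schedulers with delay at most $D$. For $1\le w<W$, define

$$
p_w=\Pr\{h>w\},\qquad \Delta_w=P_w-P_{w+1},\qquad P_{\min}=\lambda P_1-\sum_{w<W}\Delta_w\min\{\lambda,p_w\}.
$$

## III. Stationary Scheduling Plans

### A. Plans and Heights

Extend the i.i.d. channel array to $\mathbb Z^2$.

**Definition 1.** A *plan* is a pair of real random arrays $(s,q)$ on $\mathbb Z^2$, jointly stationary with the channel under both shifts, such that $\mathbb E q<\infty$ and

$$
0\le s\le1,\qquad q\ge0,\qquad q(i,t)-q(i,t-1)=s(i-1,t)-s(i,t). \tag{3}
$$

Its *rate*, *backlog* and *power* are $\mathbb Es$, $\mathbb Eq$ and $\mathbb E[P_hs]$.

Taking conditional expectations given the channel preserves (3) and these three quantities. We may therefore assume that a plan is a shift-equivariant function of the channel. It is then ergodic under each of the two shifts.

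Condition (3) says that

$$
s(i,t)=X(i,t)-X(i,t-1),\qquad q(i,t)=X(i-1,t)-X(i,t)
$$

for a function $X$ that is nonincreasing in $i$ and has time increments in $[0,1]$. We call such an $X$ a *height*. Heights are closed under pointwise maxima, pointwise minima and averaging.

If $U$ is an independent uniform variable on $[0,1)$, then $Z=\lfloor X+U\rfloor$ is an integer height whose mean over $U$ is $X$. We call this *rounding*. In an integer height, *packet $j$* crosses link $i$ in slot $t$ when $Z(i,t-1)<j\le Z(i,t)$.

**Lemma 1.** *Let $R_1,R_2,\dots$ be rectangles whose side lengths both tend to infinity. On each rectangle let $(s,q)$ be random arrays, defined jointly with i.i.d. channel states, that satisfy (3) wherever its terms are defined. Suppose that the expected averages of $s$, $q$ and $f(h)s$ converge to $\lambda$, $b<\infty$ and $v$, for some function $f$. Then there is a plan with rate $\lambda$, backlog at most $b$, and $\mathbb E[f(h)s]=v$. Any constraint that confines $s(i,t)$ to a closed interval determined by $h(i,t)$ passes to the plan.*

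*Proof.* Move the origin to an independent uniform site of the rectangle, and extend $s$ and $q$ by zero. The laws are tight because the means of $q$ are bounded. Any fixed window lies inside the rectangle with probability tending to one. Hence a subsequential limit is stationary, has an i.i.d. channel, and satisfies the constraints. The means of $s$ and $f(h)s$ converge by boundedness, and Fatou's lemma bounds the backlog. ∎

### B. LP Problem Formulation

**Theorem 1.** *For every $W$ and every $D>0$, the limit $\mathcal P(D)=\lim_{N\to\infty}\mathcal P_N(D)$ exists, and*

$$
\mathcal P(D)=\inf\big\{\mathbb E[P_hs]:\ (s,q)\text{ is a plan},\ \mathbb Es=\lambda,\ \mathbb Eq\le\lambda D\big\}. \tag{4}
$$

*For every $\varepsilon>0$ there is an $\ell$ such that, for all large $N$, delay at most $D$ and power at most $\mathcal P(D)+\varepsilon$ are attained as follows. Links are divided into groups of $\ell$, and slots into frames of $\ell$. Each link uses only the channel states of its group in the current frame, one shared random number, and whether its own queue is empty.*

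*Proof.* See Appendix A. ∎

The arrival distribution enters (4) only through its mean. Bursts are absorbed in the first buffer, at a cost in delay that does not grow with $N$.

## IV. Delay and Power Tradeoff

### A. The Closed Form

For $0<p<1$, $0\le\lambda\le1$ and $b\ge0$, let $A=\lambda(1-p)$ and $B=p(1-\lambda)$, and define

$$
e_p(\lambda,b)=\Big(\sqrt{(1+b)\min\{A,B\}}-\sqrt{b\max\{A,B\}}\Big)_+^2,\qquad
g_p(\lambda,b)=\min\{\lambda,p\}-e_p(\lambda,b).
$$

**Theorem 2.** *Let $W=2$ and $p=\eta_2$. For every $D>0$,*

$$
\mathcal P(D)=P_{\min}+(P_1-P_2)\,e_p(\lambda,\lambda D).
$$

Let $\xi=\mathbf 1\{h=2\}$ indicate the good slots. A plan of rate $\lambda$ has power $\lambda P_1-(P_1-P_2)\mathbb E[\xi s]$. By Theorem 1, we must show that the largest value of $\mathbb E[\xi s]$ at backlog at most $b$ is $g_p(\lambda,b)$.

Two other expressions for $g_p$ will be needed. Put $b^*=\min\{A,B\}/|A-B|\in[0,\infty]$. Expanding the square gives

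$$
g_p(\lambda,b)=p\lambda+2\sqrt{b(1+b)AB}-b(A+B)\qquad(b\le b^*), \tag{5}
$$

and $g_p$ is constant for $b\ge b^*$.

For $0<\lambda<1$ and $\kappa>0$, let $x(\kappa)$ be the unique root in $(0,\lambda)$ of

$$
F(x)=(\lambda-x)(p-x)-\kappa(x-p\lambda).
$$

As $\kappa$ ranges over $(0,\infty)$, the quantity $y=x(\kappa)-p\lambda$ ranges over $(0,\min\{A,B\})$, and $\kappa=(A-y)(B-y)/y$. Minimizing $y+b(A-y)(B-y)/y$ over this interval gives

$$
g_p(\lambda,b)=\inf_{\kappa>0}\,\big[x(\kappa)+\kappa b\big]. \tag{6}
$$

### B. A Markov Chain on Rectangular Tableaux

A *tableau* has entries in $[n]$, weakly increasing rows and strictly increasing columns. We identify it with its reading word, which lists the rows from bottom to top. We identify a set $S\subseteq[n]$ with the word that lists it in decreasing order. The following facts are classical [19, Chapters 1–3 and Appendix A.2].

- **(T1)** Row insertion assigns a tableau to every word. Concatenation of words induces an associative product on tableaux. Under row insertion, the top $j$ rows evolve independently of the rows below them.
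- **(T2)** (Greene) The first $j$ rows of the tableau of a word have total length equal to the largest total length of $j$ disjoint weakly increasing subsequences of the word.
- **(T3)** (Pieri) Fix a shape $\mu$. Each of the maps $(C,S)\mapsto C\cdot S$ and $(C,S)\mapsto S\cdot C$ is a bijection from pairs with $C$ of shape $\mu$ onto tableaux whose shape is $\mu$ with extra boxes, no two in one row. The product $S\cdot C$ is obtained by column-inserting the elements of $S$ in increasing order, and each new box lies strictly below the previous one.

Fix $1\le k\le n$ and $K\ge1$. Let $\mathcal R$ be the set of rectangular tableaux with $k$ rows and $K$ columns. By (T3), the equation

$$
C\cdot S=S'\cdot C' \tag{7}
$$

defines a bijection $(C,S)\mapsto(C',S')$ of $\mathcal R\times2^{[n]}$, with $|S'|=|S|$. The shape of the product (7) is the rectangle with $\alpha$ extra boxes in column $K+1$ and $\beta$ extra boxes at the bottom of column 1. We write $\alpha=\alpha(C,S)$.

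Let $S_i\subseteq[n]$ be the set of good slots of link $i$ among slots $1,\dots,n$. Starting from $C_0\in\mathcal R$, define

$$
C_{i-1}\cdot S_i=S_i'\cdot C_i,\qquad \alpha_i=\alpha(C_{i-1},S_i).
$$

This Markov chain takes one step per hop and does not depend on the schedule.

**Lemma 2.** *Suppose that each slot of each link is good independently with probability $p$, and that $C_0$ is uniform on $\mathcal R$ and independent of the channel. Then every $C_i$ is uniform. If $n\to\infty$ with $k/n\to\lambda\in(0,1)$ and $K/n\to\kappa>0$, then $\mathbb E\alpha_1/n\to x(\kappa)$.*

*Proof.* See Appendix B. ∎

The next lemma is deterministic. It shows that $\sum_i\alpha_i$ bounds the number of good slots used by any schedule, apart from a charge for backlog and a charge for exceeding $k$ transmissions.

**Lemma 3.** *Consider any integer height, and let $J_i\subseteq[n]$ be the set of slots in which link $i$ transmits. Then*

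$$
\sum_{i=1}^N|S_i\cap J_i|\le kK+\sum_{i=1}^N\Big[\alpha_i+K\,q(i+1,n)+(|J_i|-k)_+\Big]. \tag{8}
$$

*Proof.* Let $v$ be a word and let $J\subseteq[n]$ have $|J|\le k$. Define $V_v(J)$ as the largest total length of disjoint weakly increasing subsequences of $v$, one for each $t\in J$, where the subsequence assigned to $t$ has all its letters at most $t$. Empty subsequences are allowed. If $|J|>k$, define $V_v(J)$ as the maximum over the $k$-element subsets of $J$.

*Step 1: $V_v$ depends only on the top $k$ rows of the tableau of $v$.* Let $|J|=j\le k$ and let $M$ exceed the length of $v$. Form a word $u$ from $M$ copies of each element of $J$, with these runs in decreasing order.

An optimal family of $j$ weakly increasing subsequences of $vu$ has total length at least $jM$, so it meets every run. Each subsequence meets at most one run. Thus each subsequence meets exactly one run, and the letter of that run bounds its letters in $v$. The optimal total length is therefore $V_v(J)+jM$. The claim follows from (T1) and (T2).

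*Step 2: one update.* Let $T=C\cdot S=S'\cdot C'$ as in (7). In the column insertion of $S'$ into $C'$, the first $\alpha$ letters create the boxes in column $K+1$. The remaining letters create boxes in column 1, so they displace nothing. Hence the top $k$ rows of $T$ form the tableau of a word $S''C'$ with $|S''|=\alpha$. Step 1 gives

$$
V_{CS}(J)=V_{S''C'}(J)\le \alpha+V_{C'}(J).
$$

If $|J|\le k$, appending each $t\in S\cap J$ to the subsequence assigned to $t$ gives $V_{CS}(J)\ge V_C(J)+|S\cap J|$. For larger $J$, apply this to a maximizing $k$-element subset. In both cases,

$$
V_{C_i}(J_i)\ge V_{C_{i-1}}(J_i)+|S_i\cap J_i|-(|J_i|-k)_+-\alpha_i . \tag{9}
$$

*Step 3: passing to the next link.* Consider the packets that cross link $i$ during $[n]$. At most $q(i+1,n)$ of them have not crossed link $i+1$ by slot $n$. Discard the subsequences assigned to their slots. Each has length at most $K$, by (T2).

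The other packets cross link $i+1$ in distinct slots of $[n]$, each no earlier than it crossed link $i$. Reassign their subsequences to these slots. This gives

$$
V_{C_i}(J_{i+1})\ge V_{C_i}(J_i)-K\,q(i+1,n). \tag{10}
$$

Sum (9) and (10) over $i$, and use $0\le V_C\le kK$ for $C\in\mathcal R$. ∎

**Lemma 4 (converse).** *Let $\xi$ be an i.i.d. Bernoulli$(p)$ array, jointly stationary with a plan of rate $\lambda\in[0,1]$ and backlog at most $b$. Then $\mathbb E[\xi s]\le g_p(\lambda,b)$.*

*Proof.* The cases $\lambda=0,1$ are immediate. Otherwise, condition the plan on $\xi$ and round its height. Fix $\kappa>0$, and take $k=\lceil\lambda n\rceil$ and $K=\lceil\kappa n\rceil$.

Take expectations in (8) with $C_0$ uniform, divide by $N$, and let $N\to\infty$. Rounding changes the number of transmissions in $[n]$ by at most one, so

$$
n\,\mathbb E[\xi s]\le\mathbb E\alpha_1+Kb+1+\mathbb E\Big|\sum_{t=1}^ns(0,t)-\lambda n\Big| .
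$$

The last term is $o(n)$ by the mean ergodic theorem. Lemma 2 gives $\mathbb E[\xi s]\le x(\kappa)+\kappa b$, and (6) completes the proof. ∎

### C. Self-Duality and Achievability

Consider the torus $\mathbb Z_m^2$, and write $\langle\cdot\rangle$ for the average over its sites. For an array $\xi$, define its rotation by $\xi'(j,u)=\xi(u,-j)$.

**Lemma 5.** *Let $\xi$ be any $\{0,1\}$-array on the torus, and let $0<\lambda<1$ and $b>0$. There are pairs $(s,q)$ and $(s',q')$ satisfying (3) on the torus, with $\langle s\rangle=\lambda$ and $\langle q\rangle=b$, such that*

$$
\langle\xi s\rangle+\langle\xi's'\rangle\ge\langle\xi\rangle+\lambda\langle s'\rangle+b\langle q'\rangle . \tag{11}
$$

*Proof.* See Appendix C. ∎

The pair $(s',q')$ consists of optimal dual variables. They form a schedule for a second line, whose links are the slots of the first. The formula $g_p$ satisfies an inequality in the direction opposite to (11).

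**Lemma 6.** *For all $\lambda,\theta\in[0,1]$ and $b,\kappa\ge0$,*

$$
g_p(\lambda,b)+g_p(\theta,\kappa)\le p+\lambda\theta+b\kappa .
$$

*Proof.* Reducing $b$ or $\kappa$ to its saturation value does not change the left side or increase the right side. We may therefore use (5) for both terms. The right side minus the left side is then

$$
\begin{aligned}
&p(1-\lambda+\kappa)(1-\theta+b)+(1-p)(\lambda+\kappa)(\theta+b)\\
&\qquad-2\sqrt{p(1-p)}\Big[\sqrt{\lambda(1-\lambda)\,b(1+b)}+\sqrt{\kappa(1+\kappa)\,\theta(1-\theta)}\Big].
\end{aligned}
$$

By the arithmetic-geometric mean inequality, the first line is at least

$$
2\sqrt{p(1-p)}\,\sqrt{\big[\lambda(1-\lambda)+\kappa(1+\kappa)\big]\big[b(1+b)+\theta(1-\theta)\big]} .
$$

The Cauchy–Schwarz inequality shows that the difference is nonnegative. ∎

*Proof of Theorem 2.* Put $b=\lambda D$. Apply Lemma 5 to an i.i.d. Bernoulli$(p)$ array on $\mathbb Z_m^2$. Since $\langle\xi's'\rangle\le\langle\xi\rangle$, inequality (11) gives $\langle q'\rangle\le1/b$.

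Choose a subsequence $m\to\infty$ along which all the expected averages converge, and let $\mathbb E\langle s'\rangle\to\theta$ and $\mathbb E\langle q'\rangle\to\kappa$. The array $\xi'$ is also i.i.d. Bernoulli$(p)$. Lemmas 1 and 4 therefore give

$$
\lim\mathbb E\langle\xi's'\rangle\le g_p(\theta,\kappa).
$$

By (11) and Lemma 6,

$$
\lim\mathbb E\langle\xi s\rangle\ge p+\lambda\theta+b\kappa-g_p(\theta,\kappa)\ge g_p(\lambda,b).
$$

Lemma 1 now produces a plan with rate $\lambda$, backlog at most $b$ and $\mathbb E[\xi s]\ge g_p(\lambda,b)$. It is optimal by Lemma 4. Theorem 1 finishes the proof. ∎

## V. Consequences of the Closed Form

### A. Multi-State Channels

A $W$-state channel defines $W-1$ two-state channels $\xi_w=\mathbf 1\{h>w\}$. Every plan of rate $\lambda$ satisfies

$$
\mathbb E[P_hs]-P_{\min}=\sum_{w<W}\Delta_w\big(\min\{\lambda,p_w\}-\mathbb E[\xi_ws]\big). \tag{12}
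$$

Define the explicit function

$$
\mathcal E(D)=\sum_{w<W}\Delta_w\,e_{p_w}(\lambda,\lambda D).
$$

**Theorem 3.** *For every channel in the model of Section II, every $D>0$ and every $c>1$,*

$$
\mathcal E(D)\le\mathcal P(D)-P_{\min}\le\frac{\mathcal E\big(D/(2c)\big)}{(1-c^{-1/2})^2}.
$$

*In particular, $\mathcal E(D)\le\mathcal P(D)-P_{\min}\le4\,\mathcal E(D/8)$.*

*Proof.* See Appendix D. ∎

The constants do not depend on the load, the number of states, their probabilities or their powers. The plan behind the upper bound uses two channel thresholds, with randomization at ties. It always transmits above the higher threshold and never below the lower one.

### B. A Triangular Limit Shape

The good slots used by one packet form a monotone sequence in the plane of links and slots. When good slots are rare, scheduling becomes the problem of covering many random points with a given number of increasing sequences. This yields the following statement, conjectured by Sjöstrand [18].

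**Theorem 4.** *Draw $n$ independent uniform points from the diamond $|x|+|y|<1$. Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the Robinson–Schensted shape of the permutation they define. For every $r\in[0,\sqrt2]$,*

$$
\frac1n\sum_{j\le r\sqrt n}\Lambda_j\ \longrightarrow\ \sqrt2\,r-\frac{r^2}{2}\qquad\text{in probability}.
$$

*Thus the limit shape, after scaling by $\sqrt n$, is the right triangle with both legs of length $\sqrt2$.*

*Proof.* See Appendix E. ∎

## VI. Numerical Results

We evaluate Theorem 2 for the two-state example of [1], in which $\lambda=0.55$, $p=0.4$, $P_1=10.14$ and $P_2=0.103$.

| Delay per hop $D$ | $\to0$ | $0.25$ | $0.5$ | $1$ | $\ge24/11$ |
|---|---|---|---|---|---|
| Power per hop $\mathcal P(D)$ | $3.369$ | $2.138$ | $1.880$ | $1.667$ | $1.562$ |

A quarter of a slot per hop already gives about two thirds of the possible saving. By (5), the saving grows like $\sqrt D$ near zero, and the curve is strictly convex until it reaches $P_{\min}$. The causal single-link curve of [1], in contrast, is piecewise linear.

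When $\lambda\ne p$, the value $P_{\min}$ is reached at the finite delay $b^*/\lambda$. When $\lambda=p$, the excess power is asymptotic to $(P_1-P_2)(1-\lambda)/(4D)$.

## VII. Conclusion

We found the exact delay-power tradeoff of a long line of identical, independent two-state links whose states are known in advance. For multi-state links, the same formula determines the tradeoff up to absolute constant factors. The converse compares every schedule with one Markov chain on tableaux, and self-duality turns that converse into achievability. The exact curve for three or more channel states, and the exact curve for causal schedulers, are not settled here.

## Appendix A: The Proof of Theorem 1

Write $b=\lambda D$, and let $\Pi$ be the infimum in (4).

*1) Lower bound.* Choose $N_j\to\infty$ and schedulers of delay at most $D$ whose powers tend to $\liminf\mathcal P_N(D)$, which we may assume is finite. The expected total backlog of the $j$th scheduler is at most $N_j(b+1)$ at infinitely many times. Choose such a time $T_j\ge jN_j$, so large that the averages of backlog and power up to $T_j$ exceed their upper limits by at most $1/j$.

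By (2), the expected average of $s$ on $[N_j]\times[T_j]$ tends to $\lambda$. Lemma 1, applied along a subsequence, gives $\liminf\mathcal P_N(D)\ge\Pi$.

*2) Tiling a plan.* Take a plan that is a function of the channel, with rate $\lambda'\in(0,1)$ and backlog $b'>0$. Let $X$ be its height with $X(0,0)=0$, and put $L(i,t)=\lambda't-b'i$. The mean ergodic theorem in each direction gives

$$
\max_{0\le i,t\le\ell}\mathbb E\,|X(i,t)-L(i,t)|=o(\ell).
$$

Let $\delta=\min\{\lambda',1-\lambda',b'\}$ and $d(i,t)=\min\{i,t,\ell-i,\ell-t\}$. On the square $\{0,\dots,\ell\}^2$, both $L-\delta d$ and $L+\delta d$ are heights. Hence so is

$$
\widetilde X=\max\{L-\delta d,\ \min\{X,\ L+\delta d\}\}.
$$

This height equals $L$ on the boundary of the square. By Markov's inequality, it differs from $X$ at an expected number $o(\ell^2)$ of sites.

Replace $\widetilde X$ by its conditional expectation given the channel states on $[\ell]^2$. Use the same rule for $\widetilde X-L$ on every translate of the square by $\ell\mathbb Z^2$. The pieces agree on their boundaries, so they form a height on $\mathbb Z^2$.

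Rounding gives an integer height $Z$ with

$$
|Z-L|\le\ell+1 . \tag{13}
$$

For each $w$, the expected average of $s\mathbf 1\{h=w\}$ over a tile tends to that of the plan as $\ell\to\infty$.

*3) Serving the actual traffic.* Take a nearly optimal plan in (4). Form its convex combination with a small positive weight of the plan $s\equiv1$, $q\equiv b/2$. The result has $\lambda<\lambda'<1$ and $0<b'<b$, and its power is arbitrarily close to $\Pi$.

Construct $Z$ as above. Let each link transmit in the slots prescribed by $Z$ whenever it has a packet. This uses no more power than $Z$ does.

By induction on time, each relay backlog is at most the corresponding backlog of $Z$. By (13), the relay backlogs sum to at most $Nb'+2\ell+2$.

Link 1 has at least $\lambda'\tau-2\ell-2$ prescribed slots in every interval of length $\tau$. Its backlog therefore exceeds that of a queue drained at constant rate $\lambda'$ by at most $2\ell+2$. The latter queue has mean at most $\operatorname{Var}(a[1])/(2(\lambda'-\lambda))$, by Kingman's bound [20].

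The total mean backlog is thus $Nb'+O(1)$, which is at most $Nb$ for large $N$. This proves $\limsup\mathcal P_N(D)\le\Pi$, with a scheduler of the stated form. ∎

## Appendix B: The Proof of Lemma 2

If $C$ is uniform and $S$ is independent of it, the probability of the pair $(C,S)$ depends only on $|S|$. The bijection (7) preserves $|S|$, so it preserves this law. Hence $C'$ is uniform, and the first claim follows by induction.

Let $M(\alpha,\beta)$ count the tableaux whose shape is the rectangle enlarged by $\alpha$ and $\beta$ boxes as in Section IV-B. Here $0\le\alpha\le k$ and $0\le\beta\le n-k$. By (T3),

$$
\Pr\{\alpha,\beta\}=p^{\alpha+\beta}(1-p)^{n-\alpha-\beta}\,\frac{M(\alpha,\beta)}{M(0,0)} .
$$

By Weyl's formula, the number of tableaux of shape $\nu$ is $\prod_{i<j}(l_i-l_j)/(j-i)$, where $l_j=\nu_j+n-j$ for $j\in[n]$. For our shapes, the numbers $l_j$ fill the integer intervals $[0,n-k]$ and $[n+K-k,\,n+K]$, except for the two points

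$$
u=n-k-\beta,\qquad v=n+K-\alpha .
$$

Increasing $\alpha$ by one moves one of these numbers from $v-1$ to $v$. In Weyl's product, the other numbers in the upper interval contribute the factor $(k-\alpha)/(\alpha+1)$. Those in the lower interval contribute

$$
\frac{v}{v-1-(n-k)}\cdot\frac{v-1-u}{v-u}.
$$

Therefore, for $0\le\alpha<k$,

$$
\frac{\Pr\{\alpha+1,\beta\}}{\Pr\{\alpha,\beta\}}
=\frac{p\,(k-\alpha)(n+K-\alpha)\big(1-\frac1{K+k-\alpha+\beta}\big)}{(1-p)(\alpha+1)(K+k-\alpha-1)} . \tag{14}
$$

Uniformly in $\alpha$ and $\beta$, the numerator minus the denominator equals $n^2\big(F(\alpha/n)+o(1)\big)$, because

$$
p(\lambda-x)(1+\kappa-x)-(1-p)\,x(\lambda+\kappa-x)=F(x).
$$

The denominator is positive and $O(n^2)$. The function $F$ is positive on $[0,x(\kappa))$ and negative on $(x(\kappa),\lambda]$.

Hence for every $\delta>0$ there is a $\delta'>0$ such that, for large $n$, the ratio (14) is at least $1+\delta'$ when $\alpha/n\le x(\kappa)-\delta$, and at most $1-\delta'$ when $\alpha/n\ge x(\kappa)+\delta$. Conditionally on any $\beta$, the event $|\alpha/n-x(\kappa)|>2\delta$ then has exponentially small probability. Since $0\le\alpha\le n$, the means converge. ∎

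## Appendix C: The Proof of Lemma 5

*1) A relaxed LP.* Maximize $\langle z\rangle$ over real arrays $z,s,q$ on the torus, subject to

$$
z\le s,\qquad z\le\xi,\qquad q\ge0,\qquad\langle s\rangle=\lambda,\qquad\langle q\rangle=b,
$$

and the conservation equation in (3). We do not yet require $0\le s\le1$. The LP is feasible and bounded. Denote its value by $\gamma$. At an optimum, $\gamma=\langle\min\{s,\xi\}\rangle$.

The multipliers of the first two constraints are nonnegative and sum to one. Call them $\sigma$ and $1-\sigma$. Use $\theta$ and $\kappa$ for the two means, and $y(i,t)$ for conservation. The Lagrangian is

$$
\begin{aligned}
&\langle\sigma s+(1-\sigma)\xi\rangle+\theta(\lambda-\langle s\rangle)+\kappa(b-\langle q\rangle)\\
&\qquad+\big\langle y(i,t)\,[\,q(i,t)-q(i,t-1)-s(i-1,t)+s(i,t)\,]\big\rangle .
\end{aligned}
$$

Strong duality gives multipliers with

$$
\sigma(i,t)=\theta+y(i+1,t)-y(i,t)\in[0,1],\qquad r(i,t):=\kappa+y(i,t+1)-y(i,t)\ge0,
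$$

$$
\gamma=\langle\xi\rangle-\langle\sigma\xi\rangle+\lambda\theta+b\kappa . \tag{15}
$$

*2) The dual schedule.* We have $\langle\sigma\rangle=\theta$, $\langle r\rangle=\kappa$ and

$$
r(i+1,t)-r(i,t)=\sigma(i,t+1)-\sigma(i,t).
$$

Thus $s'(j,u)=\sigma(u,-j)$ and $q'(j,u)=r(u+1,-j)$ satisfy (3). Moreover, $\langle\xi's'\rangle=\langle\sigma\xi\rangle$.

*3) Restoring the capacity constraints.* Lift an optimal $(s,q)$ to a function $X$ on $\mathbb Z^2$, with increments as in Section III-A. It is nonincreasing in $i$. Conservation on the torus gives

$$
X(i,t+m)=X(i,t)+\lambda m,\qquad X(i+m,t)=X(i,t)-bm .
$$

Define

$$
X_1(i,t)=\max_{u\le t}X(i,u),\qquad X_2(i,t)=\min_{u\le t}\,[X_1(i,u)+t-u].
$$

Both are finite because $0<\lambda<1$. Both inherit the monotonicity in $i$ and the two periodicity relations. They therefore have rate $\lambda$ and backlog $b$. Let $s_1$ and $s_2$ be their time increments.

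We have $0\le s_1\le s_+$, so $(s_1-\xi)_+\le(s-\xi)_+$. Since $\min\{s,\xi\}=s-(s-\xi)_+$, it follows that $\langle\min\{s_1,\xi\}\rangle\ge\gamma$.

Also $\min\{s_1,1\}\le s_2\le1$. Hence $X_2$ is a height, and

$$
\langle\xi s_2\rangle=\langle\min\{s_2,\xi\}\rangle\ge\gamma .
$$

Together with (15), this proves (11). ∎

## Appendix D: The Proof of Theorem 3

The lower bound follows from Theorem 1, equation (12) and Lemma 4.

For the upper bound, fix $b>0$ and put $\rho=1+1/(cb)$. Choose $p_-<\lambda<p_+$ with

$$
\frac{p_\pm}{1-p_\pm}=\rho^{\pm1}\frac{\lambda}{1-\lambda}.
$$

Represent the channel by i.i.d. uniform variables $G(i,t)$, with $h>w$ exactly when $G\le p_w$. Let $\xi^\pm=\mathbf 1\{G\le p_\pm\}$. We first construct a plan that depends only on $(\xi^+,\xi^-)$ and satisfies

$$
\xi^-\le s\le\xi^+,\qquad\mathbb Es=\lambda,\qquad\mathbb Eq\le2cb . \tag{16}
$$

*1) Construction.* Let $X_0$ have i.i.d. Bernoulli$(\lambda)$ increments on $\mathbb Z$, independent of $G$, with $X_0(0)=0$. Write $\xi_i^\pm(u,t]$ for the sum of $\xi^\pm(i,\cdot)$ over $(u,t]$. Define

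$$
Y_i(t)=\inf_{u\le t}\big[X_{i-1}(u)+\xi_i^+(u,t]\big],\qquad
X_i(t)=\inf_{u\ge t}\big[Y_i(u)-\xi_i^-(t,u]\big].
$$

Step 3 shows that these are finite. Clearly $X_i\le Y_i\le X_{i-1}$, and the increments of $Y_i$ are at most $\xi^+$. Also

$$
X_i(t)-X_i(t-1)=\max\{X_i(t)-Y_i(t-1),\ \xi^-(i,t)\},
$$

which lies between $\xi^-(i,t)$ and $\xi^+(i,t)$.

*2) An independent comparison system.* Suppose for now that the arrays $\xi^+$ and $\xi^-$ are independent, with the same marginals. We use the discrete Burke theorem [21], [12]. Consider a stationary queue with independent Bernoulli arrival and service sequences of rates $\lambda<p$, in which a packet may leave in its arrival slot. Its departures are i.i.d. Bernoulli$(\lambda)$, and its backlog is geometric with ratio $\lambda(1-p)/(p(1-\lambda))$.

The map $X_{i-1}\mapsto Y_i$ is such a queue, with ratio $1/\rho$. The map $Y_i\mapsto X_i$ is another one after reversing time and replacing every increment, and $\xi^-$, by its complement. Its ratio is also $1/\rho$.

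Each map thus preserves the Bernoulli$(\lambda)$ law and has mean backlog $1/(\rho-1)=cb$. In the independent system, $\mathbb EX_N(0)=-2cbN$.

*3) Comparison.* The value $X_N(0)$ is an infimum over paths ending at time 0. A path starts at some time $u$ with cost $X_0(u)$. On each link it moves forward in time on an upper track, paying $\xi^+$ for each slot crossed. It then moves backward on a lower track, receiving $\xi^-$ for each slot crossed. Restrict the paths to a finite time window.

Fix a site $(i,t)$ and all variables at other sites. Give a path type $(j,l)\in\{0,1\}^2$, where $j$ and $l$ indicate whether it crosses slot $t$ on the upper and lower tracks of link $i$. Let $c_{jl}$ be the least cost of that type, excluding the two variables at $(i,t)$.

A path of type $(1,0)$ and a path of type $(0,1)$ meet at a vertex of link $i$ with time at least $t$. To see this, let the first turn at time $u\ge t$, and let the second enter the link at time $u'\ge t$. If $u'\le u$, they share the upper vertex $u'$. Otherwise they share the lower vertex $u$. Exchanging their tails there gives paths of types $(1,1)$ and $(0,0)$. Hence

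$$
c_{00}+c_{11}\le c_{10}+c_{01}.
$$

As a function of the two variables at $(i,t)$, the least cost is

$$
f(x^+,x^-)=\min_{j,l}\,[c_{jl}+jx^+-lx^-].
$$

Take types that are optimal at $(1,1)$ and at $(0,0)$. Use their coordinatewise minimum at $(1,0)$, and their coordinatewise maximum at $(0,1)$. This gives

$$
f(1,1)+f(0,0)-f(1,0)-f(0,1)\ge0 .
$$

Changing the pair at $(i,t)$ from independent to nested, with $\xi^-\le\xi^+$, increases $\mathbb Ef$ by $p_-(1-p_+)$ times this expression. Make the change at every site in the window, and then enlarge the window. Monotone convergence gives $\mathbb EX_N(0)\ge-2cbN$ in the actual system.

Each $X_0-X_i$ is therefore stationary in time with finite mean, so $X_i$ has mean increment $\lambda$. Apply Lemma 1 with $(\xi^+,\xi^-)$ as the channel, and condition on this array. This proves (16).

*4) Power.* Consider a term of (12) with $p=p_w\ge\lambda$. Its bracket equals $\mathbb E[s\mathbf 1\{G>p\}]$, which is zero if $p\ge p_+$. Suppose that $p<p_+$. Given $(\xi^+,\xi^-)$, the variable $G$ is uniform on $(p_-,p_+]$ at the sites where $\xi^+\ne\xi^-$. Hence

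$$
\mathbb E[s\mathbf 1\{G>p\}]=(\lambda-p_-)\frac{p_+-p}{p_+-p_-}\le(\lambda-p_-)\frac{1-p}{1-p_-}=\frac{A}{1+cb}.
$$

Here $A\le B\le\rho A$. Using $\sqrt{1+b}+\sqrt{b+1/c}\le(1+c^{-1/2})\sqrt{1+cb}$, we obtain

$$
e_p(\lambda,b)\ge A\Big(\sqrt{1+b}-\sqrt{b+1/c}\Big)^2\ge\frac{A\,(1-c^{-1/2})^2}{1+cb}.
$$

If $p<\lambda$, the bracket equals $\mathbb E[(1-s)\mathbf 1\{G\le p\}]$. The same calculation applies after replacing $s,G,\lambda,p$ by their complements.

The plan thus has backlog at most $2cb$ and excess power at most $(1-c^{-1/2})^{-2}\sum_w\Delta_we_{p_w}(\lambda,b)$. Take $b=\lambda D/(2c)$ and apply Theorem 1. ∎

## Appendix E: The Proof of Theorem 4

Let $I(r)$ be the largest number of points covered by $\lfloor r\sqrt n\rfloor$ increasing sequences, and let $\Phi(r)=\sqrt2r-r^2/2$. By (T2), we must prove that $I(r)/n\to\Phi(r)$ in probability.

*1) Lower bound on the mean.* The case $r=0$ is trivial, so let $r>0$. Adding or removing a point changes $I(r)$ by at most one. We may therefore use a Poisson process of intensity $n/2$ on the plane, restricted to the diamond.

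Fix $0<z<r/\sqrt2$ and a small $\varepsilon>0$. Divide the plane into square cells of side $\varepsilon\sqrt{2/n}$. Regard columns as links and rows as slots, and call a cell good if it contains a point. Then $p=1-e^{-\varepsilon^2}$, and the diamond contains $(1+o(1))n/\varepsilon^2$ cells.

Take $\lambda=b=z\varepsilon$. Since $z<1$, we have $b\le b^*$ for small $\varepsilon$. By (5),

$$
g_p(\lambda,b)=\big(2z-z^2+O(\varepsilon)\big)\varepsilon^2 .
$$

The proof of Theorem 2 supplies a plan with this value of $\mathbb E[\xi s]$. Adding a constant to $q$ makes its backlog exactly $b$. Tile the plan as in part 2 of Appendix A, with $\ell$ so large that the expected loss is at most $\varepsilon^3$ per cell.

By (13), at most $z\sqrt{2n}+O(1)$ packets cross cells of the diamond. This is at most $\lfloor r\sqrt n\rfloor$ for large $n$.

The cells used by one packet increase strictly in the link and weakly in the slot. Among the used good cells inside the diamond, delete each one whose packet uses its next such cell in the same slot. Let $M=\lceil\varepsilon^{-3/2}\rceil$. There are two kinds of deletion.

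- If the two cells are at most $M$ links apart, the expected number of deletions is at most $Mp^2$ per cell.
- If they are farther apart, the deletion accounts for its own stretch of more than $M$ transmissions inside the diamond. By (13), there are at most $(\lambda+o(1))/M$ such deletions per cell.

Both amounts are $O(\varepsilon^{5/2})$. Choosing one point from each remaining cell gives one increasing sequence for each packet. Letting $n\to\infty$, then $\varepsilon\to0$, and then $z\uparrow r/\sqrt2$ yields

$$
\liminf_{n\to\infty}\mathbb EI(r)/n\ge\Phi(r).
$$

*2) Upper bound and concentration.* Let $I'(r)$ be the corresponding quantity for decreasing sequences. By reflection it has the same law as $I(r)$. An increasing and a decreasing sequence share at most one point, so

$$
I(r)+I'(\sqrt2-r)\le n\big[1+r(\sqrt2-r)\big]=n\big[\Phi(r)+\Phi(\sqrt2-r)\big].
$$

The lower bounds for both terms force $\mathbb EI(r)/n\to\Phi(r)$. Resampling one point changes $I(r)$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}I(r)\le n/2$. Convergence in probability follows. ∎

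## References

[1] M. Wang, J. Liu, W. Chen, and A. Ephremides, "Joint queue-aware and channel-aware delay optimal scheduling of arbitrarily bursty traffic over multi-state time-varying channels," arXiv:1807.10128, 2018.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[3] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[4] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[5] W. Chen, Z. Cao, and K. B. Letaief, "Optimal delay-power tradeoff in wireless transmission with fixed modulation," in *Proc. IEEE IWCLD*, 2007.

[6] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, vol. 10, no. 4, 2002.

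[7] M. A. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, 2009.

[8] Satya Kumar V. and V. Sharma, "Joint routing, scheduling and power control providing hard deadline in wireless multihop networks," arXiv:1702.04749, 2017.

[9] N. O'Connell, "Random matrices, non-colliding processes and queues," arXiv:math/0203176, 2002.

[10] J. Baik and R. R. Nadakuditi, "Batch latency analysis and phase transitions for a tandem of queues with exponentially distributed service times," arXiv:1403.2400, 2014.

[11] T. Seppäläinen, "Exact limiting shape for a simplified model of first-passage percolation on the plane," *Ann. Probab.*, vol. 26, 1998.

[12] J. B. Martin, "Batch queues, reversibility and first-passage percolation," *Queueing Syst.*, vol. 62, 2009.

[13] C. Greene, "An extension of Schensted's theorem," *Adv. Math.*, vol. 14, 1974.

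[14] A. Frank, "On chain and antichain families of a partially ordered set," *J. Combin. Theory Ser. B*, vol. 29, 1980.

[15] M. Shimozono, "Affine type A crystal structure on tensor products of rectangles, Demazure characters, and nilpotent varieties," *J. Algebraic Combin.*, vol. 15, 2002.

[16] A. Kuniba, H. Lyu, and M. Okado, "Randomized box-ball systems, limit shape of rigged configurations and thermodynamic Bethe ansatz," *Nucl. Phys. B*, vol. 937, 2018.

[17] T. Lam, P. Pylyavskyy, and R. Sakamoto, "Rigged configurations and cylindric loop Schur functions," *Ann. Inst. Henri Poincaré D*, vol. 5, 2018.

[18] J. Sjöstrand, "Monotone subsequences in locally uniform random permutations," *Ann. Probab.*, vol. 51, 2023.

[19] W. Fulton, *Young Tableaux*. Cambridge University Press, 1997.

[20] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[21] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.
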